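# Sharpness Closes the Shift in Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for contrastive learning are strongest when a positive pair consists of two independent samples from one class. Augmented pairs are not of this kind, and the resulting shift enters downstream bounds as a term that cannot be evaluated without labels. We prove that, in high dimension, the mini-batch sharpness-aware InfoNCE loss removes this shift by itself. Suppose that each class satisfies concentration of measure and that the first layer of the encoder is fully connected. Once the perturbation radius passes an explicit threshold, any encoder whose sharpness-aware loss is within a constant of the ideal optimum has exponentially small linear-probe error, even under adversarial attack. The remaining layers and the augmentation are arbitrary. When the classes are separated, all near-minimizers qualify. The threshold is optimal in order. In a Gaussian model, the shift of near-minimizers tends to one below it and to zero above it, and full-batch sharpness fails at the radii where mini-batch sharpness succeeds.

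## 1. Introduction

Contrastive learning trains a feature extractor to align two views of one image and to separate views of different images [2]. A linear classifier on these features often recovers classes that the extractor was never told about.

The original explanation assumes *ideal* positive pairs, which are independent given their class [3]. Later theories assume instead that augmentations of same-class images overlap or come close [4, 5, 6]. Saunshi et al. [7] identified an obstacle to going further. When augmentations are disjoint, the InfoNCE loss has global minimizers with nearly chance-level accuracy, so its value cannot certify an encoder.

Tran et al. [1] bounded the downstream loss by a sharpness-aware InfoNCE loss plus a *shift* between the ideal and practical pair distributions. They treated the first term with sharpness-aware minimization (SAM) and the second with a Fourier augmentation. Accuracy and adversarial robustness improved, although the measured shift only fell from 0.856 to 0.848. In their bound, sharpness accounts only for the gap between training and population loss. This leaves a basic question open. *Can sharpness-awareness change what is learned, enough to eliminate the shift?*

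We show that it can, for three reasons. First, a mini-batch of high-dimensional inputs is well conditioned, so one small change to the first layer can imitate a separate displacement of each input. Second, under concentration of measure, a short displacement reaches any feature value that a class takes with non-negligible probability. The perturbation can therefore collapse each class onto any such value. Third, a collapsed batch has low loss only if the classes form a regular simplex, in which each vertex is determined by the others. An encoder with low sharpness-aware loss thus has essentially one feature value per class.

Let $b$ be the batch size, $d$ the feature dimension, $D_*$ the effective dimension of a class, and $\rho$ the SAM radius. The governing quantity is
$$h=\frac{\rho^2D_*}{64\,b}.$$
Our contributions are the following.

- **A bound without the shift.** For well-conditioned views, the practical sharpness-aware loss dominates the ideal InfoNCE loss up to a small error (Theorem 1).
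- **Class recovery without overlap.** If $h\gtrsim d$, a constant-accuracy condition on the loss forces robust classification error at most $e^{-h/2}$, for every augmentation (Theorem 2). For separated classes, all near-minimizers meet this condition (Theorem 3). These are the main results.
- **A label-free certificate.** For a network with $T$ parameters, $\tilde O(T/h+d)$ unlabeled images suffice to certify this error (Theorem 4).
- **A matching converse.** In a Gaussian model the shift obeys a zero–one law with its transition at $h\asymp d$, and taking the supremum separately for each batch is essential (Theorem 5).

## 2. Related Works

### 2.1. Self-Supervised Learning

Besides overlap assumptions, guarantees have been obtained by restricting the function class so that it cannot split a cluster without splitting positive pairs [8, 9]. Our function classes can be universal approximators. The follow-up [10] to [1] studies robustness with ideal pairs and additional divergence terms. Optimality of the simplex for ideal pairs is due to Awasthi et al. [11], and a stability version appears in [12]. Our Lemma 4 is a statement of that kind.

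The closest earlier result is by Wei et al. [13]. They use expansion to turn local consistency into consistency over a whole class, and we borrow this idea. Their objective is an explicit input-space regularizer on a discrete classifier with the correct number of labels. Ours is the existing sharpness-aware InfoNCE objective, which perturbs only weights and is not given the number of classes. That concentration brings typical points close to every sizeable set is familiar from adversarial examples [14, 15]. The parameter count in Theorem 4 is in the spirit of Bubeck and Sellke [16].

### 2.2. Flat Minima

Foret et al. [17] introduced SAM and observed that it works better when perturbations are computed on small batches. This effect has been analyzed in supervised learning [18, 19]. Liu et al. [20] linked flatness to transfer in language models, with a proof for a synthetic language. It is known that weight perturbations can imitate input perturbations [21, 22]. To our knowledge, no earlier work shows that a sharpness-aware contrastive objective recovers classes without augmentation overlap.

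## 3. Problem Formulation and Notions

**Data.** There are $M\ge2$ equally likely classes with laws $p_1,\dots,p_M$ on $\mathbb R^D$. A batch $B$ contains $b=K+1\ge3$ independent anchors $x_i\sim p_{y_i}$, with hidden labels $y_i$, and positives $x_i^+$. We write $X$ and $X^+$ for the $D\times b$ matrices of anchors and positives.

Under the ideal distribution $p_{\rm pos}$, each positive is a fresh sample from $p_{y_i}$. Under the practical distribution $\tilde p_{\rm pos}$, the positives are arbitrary unless stated otherwise. They may equal the anchors, or depend on the batch and the current encoder, as in the Fourier mixing of [1]. They stay fixed when the weights are perturbed.

**Encoders.** We consider
$$f_\theta(x)=g_\phi(Wx)\in\mathbb S^{d-1},\qquad \theta=(W,\phi),\qquad \|W\|_{\rm op}\le1,\qquad d\ge M,$$
where $g$ is any Borel function of its parameters and input. The bound on $W$ fixes the scale in which $\rho$ is measured, and perturbed weights need not obey it. Parameters carry the Euclidean norm. Let $\Theta_{\rm ReLU}$ be the class in which $g_\phi$ is a one-hidden-layer ReLU network of any width, followed by normalization.

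**Losses.** Fix $0<\tau\le1$ and $\beta\ge1$, where $\beta=K$ gives the usual InfoNCE loss. Put $\Lambda=e^{2/\tau}$ and
$$\psi(t_0,\dots,t_K)=\log\Big(1+\frac\beta K\sum_{k=1}^Ke^{(t_k-t_0)/\tau}\Big),\qquad
\ell(z,z^+)=\frac1b\sum_{i=1}^b\psi\big(z_i\cdot z_i^+,(z_i\cdot z_j)_{j\ne i}\big).$$
The batch loss is $\mathcal L_B(\theta)=\ell(f_\theta(X),f_\theta(X^+))$. Its expectation is denoted $\mathcal L^{\rm un}(\theta,p_{\rm pos})$ or $\mathcal L^{\rm un}(\theta,\tilde p_{\rm pos})$. With practical pairs, the mini-batch and full-batch sharpness-aware losses are
$$\mathcal L^{\rm mb}_\rho(\theta)=\mathbb E\sup_{\|\theta'-\theta\|\le\rho}\mathcal L_B(\theta'),\qquad
\mathcal L^{\rm fb}_\rho(\theta)=\sup_{\|\theta'-\theta\|\le\rho}\mathbb E\,\mathcal L_B(\theta').$$
The algorithm of [1] approximates the former, while its theorems concern the empirical version of the latter.

For unit vectors $u=(u_1,\dots,u_M)$, let $\ell_y(u)$ be the value of $\ell$ at $z_i=z_i^+=u_{y_i}$, and let $\Phi(u)=\mathbb E\,\ell_y(u)$. The ideal optimum is $L^*=\Phi(v)$, where $v$ is a regular simplex, so $v_c\cdot v_{c'}=-1/(M-1)$ for $c\neq c'$. It depends only on $M,K,\beta,\tau$.

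**Downstream quantities.** Let $\mu_c=\mathbb E_{p_c}f_\theta$, and define
$$\mathrm V(\theta)=\mathbb E\|f_\theta(x)-\mu_y\|^2,\qquad
\mathrm{Shift}(\theta)=\mathbb E\big\|\mu_y-\mathbb E[f_\theta(x^+)\mid x,y]\big\|.$$
The shift term in the appendix of [1] is $\mathrm{Shift}/\tau$. If $x^+$ has law $p_y$ given $y$, as when both views are augmented in the same way, Jensen's inequality gives $\mathrm{Shift}\le\sqrt{\mathrm V}$.

Let $\mathcal L^{\rm sup}(\theta)$ be the infimal cross-entropy of a linear classifier on $f_\theta$. The robust error of the linear classifier with weights $\mu_c$ is
$$\mathrm{Err}_r(\theta)=\mathbb P\big(\exists\,x',\ \exists\,c\ne y:\ \|x'-x\|\le r,\ \ \mu_c\cdot f_\theta(x')\ge\mu_y\cdot f_\theta(x')\big).$$

**Assumption 1 (concentration).** Every $p_c$ satisfies Talagrand's inequality $\mathcal W_2(q,p_c)^2\le2\sigma^2\,\mathrm{KL}(q\|p_c)$ for all laws $q$. Moreover, $\operatorname{tr}\operatorname{Cov}(p_c)\ge\sigma^2D_*$, where $D_*\ge1000(b+M)$.

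Talagrand's inequality holds for every $\sigma$-Lipschitz image of a standard Gaussian [23], and it follows from a logarithmic Sobolev inequality [24].

## 4. Closing the Shift with Sharpness

Assumption 1 is in force throughout. The positive constants $C$ and $c_0$ depend only on $M$ and $\tau$. All proofs are in the appendix.

### 4.1. Theory Development for the Ideal Distribution

We first show that the weight perturbation can supply ideal positives. Let $s(B)$ be the least singular value of $\Pi X^+$, where $\Pi$ projects onto the orthogonal complement of the anchors.

**Theorem 1.** *Suppose that, given the labels, the positives are independent of one another and have laws $p_{y_i}$. Their dependence on the anchors is arbitrary. Then for every $\theta$ and $s>0$,*
$$\mathcal L^{\rm un}(\theta,p_{\rm pos})\le\mathcal L^{\rm mb}_\rho(\theta)+\mathcal E,\qquad
\mathcal E=\frac{26}\tau\exp\Big(-\frac{\rho^2s^2}{16\sigma^2bd}\Big)+\frac2\tau\,\mathbb P\big(s(B)<s\big).$$
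*Consequently,*
$$\mathcal L^{\rm sup}(\theta)\le\mathcal L^{\rm mb}_\rho(\theta)-\log\frac\beta M+\frac{\Lambda^2}{2K}+\mathcal E .$$

This is a population bound of the form sought in [1], with no shift term. The term $\log M$ is absent there, but a constant encoder shows that it is needed.

The quantity $s(B)$ requires no labels. If the augmentation ends by adding noise $N(0,\varsigma^2I)$, then $s(B)\ge\varsigma\sqrt D/2$ except with probability $e^{-D/32}$. To see this, project away the anchors and the noiseless positives, and apply (F3) of the appendix.

### 4.2. Theory Development for the Practical Distribution

Our main theorem assumes nothing about the positives. Put
$$\kappa=\frac1{2048\,\Lambda M^2}.$$

**Theorem 2.** *The following hold for every augmentation and every encoder $\theta$.*

*(a) If $h\ge Cd$ and $D_*\ge Cb$, then*
$$\mathcal L^{\rm mb}_\rho(\theta)\le L^*+\kappa\quad\Longrightarrow\quad\mathrm{Err}_{\sigma\sqrt h}(\theta)\le e^{-h/2}.$$

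*(b) For every $\varepsilon\in(0,1]$, with $\delta_0=e^{-bh}+e^{-D_*/256}$,*
$$\mathrm V(\theta)\le24\Lambda M\Big[\big(\mathcal L^{\rm mb}_\rho(\theta)-L^*\big)_++\frac{2\varepsilon+4\delta_0}\tau\Big]+4\,(3/\varepsilon)^de^{-h}.$$

The required radius has order $\sqrt{bd/D_*}$, which vanishes in high dimension. The tolerance $\kappa$ does not shrink with the target error. There is no conflict with [7], because $\mathcal L^{\rm mb}_\rho$ depends on the parametrization as well as on the function $f_\theta$.

We next show that the loss condition can be met.

**Assumption 2 (separation).** There are sets $S_1,\dots,S_M$ at pairwise distance at least $\gamma$ such that each of $x_i$ and $x_i^+$ lies in $S_{y_i}$ with probability at least $1-\nu$. Moreover, $\mathbb E\|[X,X^+]\|_{\rm op}^2\le\chi\sigma^2D_*$. If the positives depend on the encoder, these bounds hold for every encoder.

**Theorem 3.** *Under Assumption 2,*
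$$\inf_{\Theta_{\rm ReLU}}\mathcal L^{\rm mb}_\rho\le L^*+\frac{6\Lambda}\tau\Big(2\nu+\frac{576\,\chi\sigma^2h}{\gamma^2}\Big).$$
*Hence, if $\nu\le c_0$, $D_*\ge Cb$ and*
$$Cd\le h\le\frac{c_0\gamma^2}{\chi\sigma^2},$$
*then every encoder whose loss is at most $\kappa/2$ above this infimum satisfies $\mathrm{Err}_{\sigma\sqrt h}\le e^{-h/2}$.*

For bounded $\chi$, the largest admissible $h$ gives error $\exp(-\Omega(\gamma^2/\sigma^2))$ against attacks of size $\Omega(\gamma)$. This exponent is optimal up to a constant factor, even for a learner with labels. Two Gaussians with covariance $\sigma^2I$ and means $2\gamma$ apart have Bayes error $\exp(-(\frac12+o(1))\gamma^2/\sigma^2)$.

The required separation has order $\sigma\sqrt d$, which can be far below the typical distance within a class. Linear separability is not needed either. For example, concentric spheres of radii $\sqrt D$ and $\sqrt D+\gamma$, with $\gamma\le\sqrt D$, $D\gg b$ and no augmentation, satisfy both assumptions with $\sigma,\chi=O(1)$.

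### 4.3. Exploiting the Theory on a Finite Training Set

Take $N$ batches containing $n=Nb$ independent anchors, and let
$$\widehat{\mathcal L}_\rho(\theta)=\frac1N\sum_{j=1}^N\ \sup_{\|\theta'-\theta\|\le\rho}\mathcal L_{B_j}(\theta').$$

**Theorem 4.** *Fix an architecture with $T$ parameters. Suppose that $h\ge Cd$, $D_*\ge Cb$ and*
$$n\ge C\Big(\frac{T\log(1+2R/\rho)}h+d+\log\frac1\delta\Big).$$
*With probability at least $1-\delta$, every encoder with $\|\theta\|\le R$ and $\widehat{\mathcal L}_{2\rho}(\theta)\le L^*+\kappa$ satisfies $\mathrm{Err}_{\sigma\sqrt h}(\theta)\le e^{-h/2}$.*

The network need not be Lipschitz, and $n$ may be smaller than $T$.

## 5. Ablation Studies: Radius and Batch Size

We now prove that both the radius threshold and the per-batch supremum are needed.

Let $p_c=N(m_c,I_D)$, so that $\sigma=1$ and $D_*=D$. Assume that $\|m_c-m_{c'}\|\ge2\gamma$ for $c\ne c'$, that $b\|m_c\|^2\le D$, and that $d$ is even. The triples $(y_i,x_i,x_i^+)$ are i.i.d., with a law that does not depend on the encoder, and each view has law $p_{y_i}$ given $y_i$. The two views have the same projection onto a subspace $U$ of dimension $d/2$ that is orthogonal to the means.

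Fourier augmentation gives an example. On a frequency band orthogonal to $U$ and to the means, keep the phases and take the amplitudes from an independent image.

Consider a sequence of such models with $M$ and $\tau$ fixed, $d\to\infty$ and $\gamma^2/d\to\infty$. A *near-minimizer* is a sequence in $\Theta_{\rm ReLU}$ whose objective is within $o(1)$ of the infimum.

**Theorem 5 (zero–one law).**

*(a) If $h/d\to\infty$ and $h/\gamma^2\to0$, every near-minimizer of $\mathcal L^{\rm mb}_\rho$ has $\mathrm{Shift}\to0$ and $\mathrm{Err}_{\sqrt h}\to0$.*

*(b) If $h/d\to0$, every near-minimizer of $\mathcal L^{\rm mb}_\rho$ has $\mathrm{Shift}\to1$, and some near-minimizer has features independent of the label. This includes plain InfoNCE, where $\rho=0$.*

*(c) The conclusions of (b) hold for $\mathcal L^{\rm fb}_\rho$ whenever $\rho^2/d\to0$. This includes all radii in (a).*

The transition therefore lies at $\rho\asymp\sqrt{bd/D}$. Above it, exchanging the expectation and the supremum turns a guarantee of vanishing error into an objective with chance-level near-minimizers.

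## 6. Conclusions

For concentrated high-dimensional classes, mini-batch sharpness controls the shift and can take the place of augmentation overlap. It also yields adversarial robustness.

The results concern the exact inner supremum and near-optimal encoders. We do not prove that one-step SAM finds such encoders. The argument needs a fully connected first layer, although any network may follow it, and we have not tested Assumption 1 on natural images. Training dynamics and convolutional first layers remain open.

## References

[1] N. N. Tran, S. Duong, H. Phan, T. Pham, D. Phung, T. Le. Sharpness & shift-aware self-supervised learning. arXiv:2305.10252.

[2] T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. ICML 2020.

[3] S. Arora et al. A theoretical analysis of contrastive unsupervised representation learning. ICML 2019.

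[4] J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS 2021.

[5] Q. Zhang, Y. Wang, Y. Wang. An augmentation overlap theory of contrastive learning. JMLR 2025.

[6] J. Cui, H. Wen, Y. Wang. An augmentation-aware theory for self-supervised contrastive learning. ICML 2025.

[7] N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. ICML 2022.

[8] J. HaoChen, T. Ma. A theoretical study of inductive biases in contrastive learning. ICLR 2023.

[9] A. Parulekar et al. InfoNCE loss provably learns cluster-preserving representations. COLT 2023.

[10] L. Tran et al. Generalization bounds for robust contrastive learning: from theory to practice. arXiv:2311.09671.

[11] P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML 2022.

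[12] J. Wang et al. Internal discrepancy for contrastive learning: generalization bounds and downstream behaviors. arXiv:2610.32729.

[13] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR 2021.

[14] S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. AAAI 2019.

[15] E. Dohmatob. Generalized no free lunch theorem for adversarial robustness. ICML 2019.

[16] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS 2021.

[17] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR 2021.

[18] M. Andriushchenko, N. Flammarion. Towards understanding sharpness-aware minimization. ICML 2022.

[19] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.

[20] H. Liu, S. M. Xie, Z. Li, T. Ma. Same pre-training loss, better downstream. ICML 2023.

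[21] H. Petzka et al. Relative flatness and generalization. NeurIPS 2021.

[22] C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS 2021.

[23] M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA 1996.

[24] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal. 2000.

[25] S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal. 1999.

[26] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

[27] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks 1993.

[28] K. Marton. Bounding $\bar d$-distance by informational divergence. Ann. Probab. 1996.

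# Appendix

## A. Proofs

We use four standard facts.

- **(F1)** Talagrand's inequality passes to product measures with the same constant [23]. It therefore holds for $P_y=\bigotimes_ip_{y_i}$ in the Frobenius norm.
- **(F2)** Under that inequality, every 1-Lipschitz $F$ satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{\sigma^2t^2/2}$ [25]. Hence $\operatorname{Var}F\le\sigma^2$ and $\mathbb P(|F-\mathbb EF|>\sigma t)\le2e^{-t^2/2}$.
- **(F3)** An $m\times b$ standard Gaussian matrix with $m\ge b$ has expected operator norm at most $\sqrt m+\sqrt b$. Its least singular value is below $\sqrt m-\sqrt b-t$ with probability at most $e^{-t^2/2}$ [26].
- **(F4)** One-hidden-layer ReLU networks approximate continuous functions uniformly on compact sets [27].

All sets and suprema below are universally measurable, by projection of Borel sets. For $\varepsilon\in(0,1]$, let $\mathcal N$ be an $\varepsilon$-net of $\mathbb S^{d-1}$ with at most $(3/\varepsilon)^d$ points. We write $f=f_\theta$.

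### A.1. Preliminary lemmas

**Lemma 1 (the loss).** *On $[-1,1]^{K+1}$, the weights $w_k=\tau\,\partial_k\psi$, $1\le k\le K$, satisfy $\sum_kw_k\le1$ and $\frac1{2\Lambda K}\le w_k\le\frac\Lambda K$. For $t,t^*$ in this cube, put $\Delta=t-t^*$ and $\bar\Delta=\frac1K\sum_{k\ge1}\Delta_k$. Then*
$$|\psi(t)-\psi(t^*)|\le\frac1\tau\Big(|\Delta_0|+\min\Big\{\max_{k\ge1}|\Delta_k|,\ \frac\Lambda K\sum_{k\ge1}|\Delta_k|\Big\}\Big)\le\frac4\tau,\tag{1}$$
$$\psi(t)-\psi(t^*)\ge\frac1\tau\sum_{k\ge1}w_k(t^*)(\Delta_k-\Delta_0)+\frac1{4\Lambda K}\sum_{k\ge1}(\Delta_k-\bar\Delta)^2.\tag{2}$$
*If the $2b$ features of a batch move by distances $e_1,\dots,e_{2b}$, then*
$$\ell\ \text{ changes by at most }\ \frac{3\Lambda}{\tau b}\sum_je_j.\tag{3}$$

*Proof.* The bounds on the weights follow from
$$w_k=\frac{(\beta/K)e^{t_k/\tau}}{e^{t_0/\tau}+(\beta/K)\sum_{j\ge1}e^{t_j/\tau}}$$
and $\beta\ge1$. The derivative of $\psi$ along $\Delta$ is $\tau^{-1}\sum_{k\ge1}w_k(\Delta_k-\Delta_0)$, which gives (1). With $w_0=1-\sum_{k\ge1}w_k$, the second derivative is
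$$\tau^{-2}\min_a\sum_{k\ge0}w_k(\Delta_k-a)^2\ge\frac1{2\Lambda K}\sum_{k\ge1}(\Delta_k-\bar\Delta)^2.$$
Taylor's theorem gives (2). For (3), average (1) over the anchors. The movement of a positive has coefficient $1/(\tau b)$, and that of an anchor has coefficient at most $(1+2\Lambda)/(\tau b)$. ∎

**Lemma 2 (Marton's argument [28]).** *If $H>0$ and $P_y(A)\ge e^{-H}$, then $A'=\{X:\operatorname{dist}(X,A)\ge\sigma\sqrt{8H}\}$ satisfies $P_y(A')\le e^{-H}$.*

*Proof.* Suppose not. Conditioning $P_y$ on a set of mass $p$ gives relative entropy $\log(1/p)$. By (F1) and the triangle inequality,
$$\sigma\sqrt{8H}\le\mathcal W_2\big(P_y(\cdot|A),P_y(\cdot|A')\big)<2\sigma\sqrt{2H},$$
a contradiction. ∎

**Lemma 3 (conditioning).** *Given any labels, the least singular value of $X$ is at least $\sigma\sqrt{D_*}/2$, except with probability $e^{-D_*/256}$.*

*Proof.* Let $\Pi_0$ project away from the $M$ input means, and put $m=D_*-M$. By (F2), $\operatorname{Cov}(p_c)\preceq\sigma^2I$. The vectors $\Pi_0x_i$ are therefore independent and centered, with $\mathbb E\|\Pi_0x_i\|^2\ge\sigma^2m$. Multiply each by a deterministic factor in $(0,1]$ to obtain equality, and let $Y$ have the resulting columns. The least singular value of $X$ is at least that of $Y$.

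For a unit vector $a$, the quantity $\|Ya\|$ is 1-Lipschitz in $X$ and has second moment $\sigma^2m$. By (F2), its mean lies in $[\sigma\sqrt{m-1},\sigma\sqrt m]$. It is within $\sigma\sqrt m/8$ of this mean except with probability $2e^{-m/128}$.

Apply this to a $1/8$-net of $\mathbb S^{b-1}$ with at most $17^b$ points. The total failure probability is at most $2\cdot17^be^{-m/128}\le e^{-D_*/256}$. Outside this event, $\|Y\|_{\rm op}\le\frac87\cdot\frac98\sigma\sqrt m$. Every unit $a$ then satisfies
$$\|Ya\|\ge\sigma\big(\sqrt{m-1}-\tfrac18\sqrt m-\tfrac9{56}\sqrt m\big)\ge\sigma\sqrt{D_*}/2.\qquad∎$$

**Lemma 4 (stability of the simplex).** *For unit vectors $u_1,\dots,u_M$ with average $\bar u$,*
$$Q(u):=\|\bar u\|^2+\frac1{M^2}\sum_{c\ne c'}\Big(u_c\cdot u_{c'}+\frac1{M-1}\Big)^2\le8\Lambda\big(\Phi(u)-L^*\big).$$

*Proof.* Let $y$ be the label of an anchor and $y_1,\dots,y_K$ the labels of its negatives. Apply (2) with $t_0=t_0^*=1$, $t_k=u_y\cdot u_{y_k}$ and $t_k^*=v_y\cdot v_{y_k}$.

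The vector $t^*$ records only which $y_k$ equal $y$. If $y_k=y$, then $\Delta_k=0$. Otherwise, given $t^*$, the pair $(y,y_k)$ is uniform over distinct labels, so $\mathbb E[\Delta_k\mid t^*]=M\|\bar u\|^2/(M-1)\ge0$. The linear term thus has expectation at least $\|\bar u\|^2/(2\Lambda)$.

Given $y$, the $\Delta_k$ are i.i.d. with mean $u_y\cdot\bar u$. Since $K\ge2$, the quadratic term has expectation
$$\frac{K-1}{4\Lambda K}\,\mathbb E\operatorname{Var}(\Delta_1\mid y)\ge\frac{\mathbb E\Delta_1^2-\|\bar u\|^2}{8\Lambda}.$$
Finally, $Q(u)=\|\bar u\|^2+\mathbb E\Delta_1^2$. Adding the two estimates proves the lemma. ∎

### A.2. Proof of Theorem 1

Put $h_+=\rho^2s^2/(8\sigma^2b)$ and $\varepsilon=3e^{-h_+/(2d)}$. By (1), changing only the positives changes $\ell$ by at most $2/\tau$. The first claim is therefore trivial if $\varepsilon>1$, so assume $\varepsilon\le1$. Then $|\mathcal N|\le e^{h_+/2}$.

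**First step: the positives are close to typical ideal positives.** Condition on the labels. For $q\in\mathcal N^b$, define
$$F_q(X')=\ell(q,f(X')),\qquad \bar F_q=\mathbb E_{P_y}F_q,\qquad A_q=\{F_q\ge\bar F_q-2\varepsilon/\tau\}.$$
Markov's inequality for the nonnegative variable $\bar F_q-F_q+2/\tau$ gives
$$P_y(A_q)\ge\frac{\varepsilon}{1+\varepsilon}\ge\frac\varepsilon3\ge e^{-bh_+}.$$
Since $X^+\sim P_y$, Lemma 2 and a union bound show that $X^+$ is at distance less than $\sigma\sqrt{8bh_+}=\rho s$ from *every* $A_q$, except with probability $e^{-bh_+/2}$.

**Second step: the weights imitate this displacement.** Suppose that this holds and that $s(B)\ge s$. Round $f(X)$ to $q\in\mathcal N^b$, and choose $X'\in A_q$ with $\|X'-X^+\|_F\le\rho s$. With $\dagger$ denoting the pseudoinverse, the matrix
$$\Gamma=W(X'-X^+)(\Pi X^+)^\dagger$$
satisfies $\|\Gamma\|_F\le\rho$, $\Gamma X=0$ and $(W+\Gamma)X^+=WX'$. By (1), rounding the anchor features changes $\ell$ by at most $3\varepsilon/\tau$. Hence
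$$\sup_{\|\theta'-\theta\|\le\rho}\mathcal L_B(\theta')\ge\ell(f(X),f(X'))\ge\bar F_q-\frac{5\varepsilon}\tau\ge\mathbb E_{X''\sim P_y}\ell(f(X),f(X''))-\frac{8\varepsilon}\tau.$$
On the exceptional events, the supremum is at least the last expectation minus $2/\tau$. Average over $B$ and use $8\varepsilon+2e^{-bh_+/2}\le26e^{-h_+/(2d)}$. This proves the first claim.

**Last step: the supervised loss.** For ideal pairs, let $Z=K^{-1}\sum_{k\ge1}e^{t_k/\tau}$, so that $\psi\ge\log\beta+\log Z-t_0/\tau$. We have $Z\ge\Lambda^{-1/2}$, and $\operatorname{Var}(Z\mid x)\le\Lambda/K$ given the anchor $x$. Taylor's theorem and Jensen's inequality give
$$\mathbb E[\log Z\mid x]\ge\log\mathbb E[Z\mid x]-\frac{\Lambda^2}{2K}\ge\log\Big(\frac1M\sum_ce^{f(x)\cdot\mu_c/\tau}\Big)-\frac{\Lambda^2}{2K}.$$
Also $\mathbb Et_0=\mathbb E f(x)\cdot\mu_y$. The classifier with weights $\mu_c/\tau$ therefore has cross-entropy at most $\mathcal L^{\rm un}(\theta,p_{\rm pos})-\log(\beta/M)+\Lambda^2/(2K)$. ∎

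### A.3. Proof of Theorem 2

Fix $\theta$ and $\varepsilon$, and put $\eta=(3/\varepsilon)^de^{-h}$. For $a\in\mathcal N$, let
$$A(a)=\{x:\ \exists\,x',\ \|x'-x\|\le\sigma\sqrt h,\ \|f(x')-a\|\le\varepsilon\}.$$
Call $a$ *reachable for class $c$* if $p_c(A(a))\ge e^{-h}$. A *selection* is a tuple $u$ in which each $u_c$ is reachable for class $c$.

**Lemma 5 (every selection can be forced).** *Fix a selection $u$. Outside the exceptional event of Lemma 3 and a second event of probability at most $e^{-bh}$, both determined by the labels and anchors,*
$$\sup_{\|\theta'-\theta\|\le\rho}\mathcal L_B(\theta')\ge\ell_y(u)-2\varepsilon/\tau.$$

*Proof.* Condition on the labels. The product set $\prod_iA(u_{y_i})$ has $P_y$-mass at least $e^{-bh}$. By Lemma 2, except with probability $e^{-bh}$, it contains a matrix within $\sigma\sqrt{8bh}$ of $X$. Moving each column by at most $\sigma\sqrt h$ more, we obtain $X'$ with
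$$\|f(x_i')-u_{y_i}\|\le\varepsilon\ \text{ for all }i,\qquad\|X'-X\|_F\le4\sigma\sqrt{bh}=\rho\,\sigma\sqrt{D_*}/2.$$
Set $\Gamma=W(X'-X)X^\dagger$. By Lemma 3, $\|\Gamma\|_F\le\rho$ and $(W+\Gamma)X=WX'$.

Under the weights $(W+\Gamma,\phi)$, the similarity of anchors $i$ and $j$ is within $2\varepsilon$ of $u_{y_i}\cdot u_{y_j}$. Whatever happens to the positives, $t_0\le1$, and $\psi$ decreases in $t_0$. The claim follows from (1). ∎

**Lemma 6 (rigidity).** *Suppose that $\xi\ge\varepsilon$ and that $Q(u)\le\xi$ for every selection. Then $\mathrm V\le3M\xi+4\eta$. If also $\xi\le1/(64M^2)$ and $\eta\le1/4$, then $\mathrm{Err}_{\sigma\sqrt h}\le\eta$.*

*Proof.* Since $\mathrm V\le1$, we may assume $\eta<1$. Let $G_c$ be the complement of the union of the sets $A(a)$ with $a$ unreachable for class $c$. Then $p_c(G_c)\ge1-\eta$. Every point within $\sigma\sqrt h$ of a point of $G_c$ has its feature within $\varepsilon$ of a point reachable for $c$. In particular, selections exist.

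For the variance, draw $x_c\sim p_c(\cdot|G_c)$ independently over $c$, and round $f(x_c)$ to $u_c\in\mathcal N$. This gives a random selection with independent coordinates. Hence
$$\xi\ge\mathbb E\|\bar u\|^2\ge M^{-2}\sum_c\mathbb E\|u_c-\mathbb Eu_c\|^2.$$
Moreover,
$$\mathbb E_{p_c}\|f-\mu_c\|^2\le\mathbb E_{p_c}\|f-\mathbb Eu_c\|^2\le2\,\mathbb E\|u_c-\mathbb Eu_c\|^2+2\varepsilon^2+4\eta.$$
Average over $c$ and use $2\varepsilon^2\le M\xi$.

For the error, compare two selections that differ in one coordinate. Both averages have norm at most $\sqrt\xi$, so two points reachable for the same class are within $2M\sqrt\xi\le1/4$ of each other. By the second term of $Q$, points reachable for different classes have inner product at most $M\sqrt\xi\le1/8$.

Let $z$ be the feature of any point within $\sigma\sqrt h$ of a point of $G_c$. Since $\varepsilon\le1/256$, we have $z\cdot f\ge0.96$ on $G_c$, and $z\cdot f\le0.14$ on $G_{c'}$ for $c'\ne c$. Therefore
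$$z\cdot\mu_c\ge0.96(1-\eta)-\eta\ge0.47,\qquad z\cdot\mu_{c'}\le0.14+\eta\le0.39.$$
Every point of $G_c$ is thus classified correctly under every allowed attack. ∎

We now prove the theorem. Take expectations in Lemma 5, using the bound $4/\tau$ from (1) on the exceptional events. Every selection then satisfies
$$\Phi(u)\le\mathcal L^{\rm mb}_\rho(\theta)+(2\varepsilon+4\delta_0)/\tau.\tag{4}$$
Part (b) follows from Lemmas 4 and 6 with $\xi=8\Lambda[(\mathcal L^{\rm mb}_\rho(\theta)-L^*)_++(2\varepsilon+4\delta_0)/\tau]$.

For part (a), take $\varepsilon=\tau\kappa/2$. For large $C$, we have $\eta\le e^{-h/2}\le1/4$ and $4\delta_0/\tau\le\kappa$. Lemmas 4 and 6, with $\xi=32\Lambda\kappa=1/(64M^2)$, show that
$$\Phi(u)\le L^*+4\kappa\ \text{ for every selection}\quad\Longrightarrow\quad\mathrm{Err}_{\sigma\sqrt h}(\theta)\le e^{-h/2}.\tag{5}$$
By (4), the hypothesis of (a) implies the left side of (5). ∎

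### A.4. Proof of Theorem 3

**Lemma 7 (realization).** *Fix $W$ with $\|W\|_{\rm op}\le1$ and a continuous sphere-valued function $g$. For all $r,\rho>0$ and $\zeta\in(0,1)$, there is $\theta=(W,\phi)\in\Theta_{\rm ReLU}$ such that*
$$\|g_{\phi'}(W'x)-g(W'x)\|\le\zeta\quad\text{whenever }\|x\|\le r\text{ and }\|(W',\phi')-\theta\|\le\rho.$$

*Proof.* By (F4), choose $F_\phi(z)=A_2\,\mathrm{ReLU}(A_1z+a_1)$ within $\zeta/4$ of $g$ on the ball of radius $(1+\rho)r$. By continuity, the error is at most $\zeta/2$ throughout some neighborhood of $\phi$. After normalization it is at most $\zeta$. Since $F_{t\phi}=t^2F_\phi$ for $t>0$, scaling $\phi$ leaves the normalized output unchanged. Scale until the neighborhood contains a ball of radius $\rho$. ∎

The loss is bounded and satisfies (3), and the views have uniformly bounded second moments. Letting $r\to\infty$ and $\zeta\to0$, we see that an upper bound on either sharpness-aware infimum can be obtained from a continuous $g$ with only $W$ perturbed.

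Take $W=I$, and let $g=v_c$ within distance $\gamma/3$ of $S_c$. As the distance to $S_c$ grows from $\gamma/3$ to $\gamma/2$, let $g$ follow a path on the sphere to a fixed base point. Give $g$ that value everywhere else. This defines a continuous function.

Put $Z=[X,X^+]$. A perturbation with $\|\Gamma\|_F\le\rho$ satisfies $\|\Gamma Z\|_F\le\rho\|Z\|_{\rm op}$. It therefore moves at most $9\rho^2\|Z\|_{\rm op}^2/\gamma^2$ views by more than $\gamma/3$. Every other view lying in $S_{y_i}$ has feature $v_{y_i}$. Each remaining feature is off by at most $2$, so (3) gives
$$\inf_{\Theta_{\rm ReLU}}\mathcal L^{\rm mb}_\rho\le L^*+\frac{6\Lambda}{\tau b}\Big(2b\nu+\frac{9\rho^2\chi\sigma^2D_*}{\gamma^2}\Big).$$
Substituting $\rho^2D_*=64bh$ proves the first claim. For small $c_0$ the excess is at most $\kappa/2$, and Theorem 2(a) gives the second. ∎

### A.5. Proof of Theorem 4

Keep $\varepsilon=\tau\kappa/2$ and put $\alpha=\tau\kappa/8$. Call an encoder with $\|\theta\|\le R$ *bad* if $\mathrm{Err}_{\sigma\sqrt h}(\theta)>e^{-h/2}$. Choose a maximal $\rho$-separated set $\Theta_0$ of bad encoders. By volume, $|\Theta_0|\le(1+2R/\rho)^T$. By (5), each $\theta_0\in\Theta_0$ has a selection $u(\theta_0)$ with $\Phi(u(\theta_0))>L^*+4\kappa$. None of these choices depends on the sample.

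Let $\widehat\Phi(u)$ be the average of $\ell_y(u)$ over the batches. We use the bound $\mathbb P(\mathrm{Bin}(N,p)>\alpha N)\le2^Np^{\alpha N}$ and consider three events.

1. At most $\alpha N$ batches fall in the exceptional event of Lemma 3. For large $C$, this fails with probability at most $2^Ne^{-\alpha ND_*/256}\le e^{-n}$.
2. For every $\theta_0\in\Theta_0$, at most $\alpha N$ batches fall in the second event of Lemma 5 for $u(\theta_0)$. This fails with probability at most $|\Theta_0|\,2^Ne^{-\alpha nh}\le|\Theta_0|\,e^{-\alpha nh/2}$.
3. For every $u\in\mathcal N^M$, we have $\widehat\Phi(u)\ge\Phi(u)-\kappa$. By (3), changing one label changes $\widehat\Phi(u)$ by at most $12\Lambda/(\tau n)$. McDiarmid's inequality bounds the failure probability by $(3/\varepsilon)^{dM}\exp(-n\kappa^2\tau^2/(72\Lambda^2))$.

Under the assumed bound on $n$, all three hold with probability at least $1-\delta$. In that case, let $\theta$ be bad and choose $\theta_0\in\Theta_0$ within distance $\rho$ of it. Lemma 5 gives
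$$\widehat{\mathcal L}_{2\rho}(\theta)\ge\widehat{\mathcal L}_\rho(\theta_0)\ge\widehat\Phi(u(\theta_0))-\frac{2\varepsilon}\tau-\frac{8\alpha}\tau\ge\Phi(u(\theta_0))-3\kappa>L^*+\kappa.$$
No bad encoder therefore meets the empirical loss condition. ∎

### A.6. Proof of Theorem 5

Since $D/b\ge\max_c\|m_c\|^2\ge\gamma^2\to\infty$, Assumption 1 and the condition $D_*\ge Cb$ eventually hold.

**First step: part (a).** Let $\Pi_1$ project onto the span of the means, and take $S_c=\{x:\|\Pi_1(x-m_c)\|\le\gamma/2\}$. These sets are at least $\gamma$ apart, and Markov's inequality allows $\nu=4M/\gamma^2$. By (F2) and (F3), each of $X$ and $X^+$ has expected squared operator norm at most
$$2\big((\sqrt D+\sqrt b)^2+1\big)+2D\le12D.$$
Assumption 2 thus holds with $\chi=24$.

By Theorem 3, near-minimizers have loss at most $L^*+o(1)$. Theorem 2(a) gives $\mathrm{Err}_{\sqrt h}\to0$. Theorem 2(b), with $\varepsilon=3e^{-h/(2d)}$, gives $\mathrm{Shift}\le\sqrt{\mathrm V}\to0$.

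**Second step: a lower bound for every encoder.** Put $L_0=\psi(1,0,\dots,0)$. Apply (2) at $t^*=(1,0,\dots,0)$, where $t_0=f(x)\cdot f(x^+)$ and $t_1,\dots,t_K$ are the similarities to the negatives. With $\bar\mu=\mathbb Ef(x)$, the linear term has expectation at least $(1-\mathbb Et_0+\|\bar\mu\|^2)/(2\Lambda)$. As in Lemma 4, the quadratic term has expectation at least $(\mathbb Et_1^2-\|\bar\mu\|^2)/(8\Lambda)$. Hence
$$\mathcal L^{\rm un}(\theta,\tilde p_{\rm pos})-L_0\ge\frac{1-\mathbb Et_0+\mathbb Et_1^2}{8\Lambda},\qquad\mathbb Et_1^2\ge\frac1{M^2}\sum_c\|\mu_c\|^4,$$
where the second inequality is Jensen's inequality on same-class pairs.

Both sharpness-aware losses dominate $\mathcal L^{\rm un}(\theta,\tilde p_{\rm pos})$. If either is at most $L_0+o(1)$, then $\mathbb Et_0\to1$ and every $\mu_c\to0$. Taking the inner product with $f(x)$ in the definition of the shift gives the first inequality in
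$$\mathbb Et_0-\frac1M\sum_c\|\mu_c\|^2\le\mathrm{Shift}\le1+\max_c\|\mu_c\|,$$
and the triangle inequality gives the second. Thus $\mathrm{Shift}\to1$. To prove (b) and (c), it remains to attain $L_0+o(1)$ with features independent of the label.

**Last step: a label-independent encoder.** Put $J=d/2$, and let the $J$ rows of $W$ be an orthonormal basis of $U$. Then $Wx\sim N(0,I_J)$ in every class, so every encoder with this first layer is independent of the label. For $\omega>0$, let
$$g(z)=J^{-1/2}(\cos\omega z_j,\ \sin\omega z_j)_{j\le J}.$$
This map is $(\omega/\sqrt J)$-Lipschitz, and $g(z)\cdot g(z')=J^{-1}\sum_j\cos\omega(z_j-z_j')$.

Fix $W'=W+\Gamma$ with $\|\Gamma\|_F\le r$. Since $Wx=Wx^+$,
$$1-\mathbb Et_0\le\frac{\omega^2}{2J}\,\mathbb E\|\Gamma(x-x^+)\|^2\le\frac{2\omega^2r^2}J.$$

At most $25r^2$ rows of $\Gamma$ have norm above $1/5$. For two distinct other indices $j,l$, the rows of $W'$ satisfy $\|W'_j\pm W'_l\|\ge\sqrt2-2/5>1$. Given the labels of the anchor $x$ and a negative $x^-$, the variables $\omega(W_j'\pm W_l')\cdot(x-x^-)$ are Gaussian with variance at least $2\omega^2$. Their cosines therefore have means of absolute value at most $e^{-\omega^2}$. Expanding $t_1^2$ with the product formula for cosines gives
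$$\mathbb Et_1^2\le e^{-\omega^2}+\frac{1+50r^2}J.$$
By (1), the expected batch loss of $x\mapsto g(W'x)$ is at most
$$L_0+\frac\Lambda\tau\bigg(\frac{2\omega^2r^2}J+\sqrt{e^{-\omega^2}+\frac{1+50r^2}J}\bigg).\tag{6}$$

For (c), take $r=\rho$ and let $\omega\to\infty$ slowly enough that $\omega^2\rho^2/d\to0$. Then (6) is $L_0+o(1)$, uniformly over the ball. The radii in (a) qualify because $\rho^2=64bh/D\le64h/\gamma^2\to0$.

For (b), a batch-dependent perturbation moves the $2b$ features by a total of at most $(\omega/\sqrt J)\sqrt{2b}\,\rho\,\|[X,X^+]\|_{\rm op}$. By (3) and $\chi=24$, the mini-batch loss exceeds the value of (6) at $r=0$ by at most
$$O\big(\omega\rho\sqrt{D/(bd)}\big)=O\big(\omega\sqrt{h/d}\big).$$
Letting $\omega\to\infty$ slowly again gives $L_0+o(1)$.

In both cases, Lemma 7 realizes this value in $\Theta_{\rm ReLU}$ with the same first layer $W$. ∎
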